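# Sharp Simultaneous Inference with Worst-Case Standard Errors in Combined Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ parameters are estimated linearly from $p$ jointly normal moments whose variances are known and whose correlations are not. I prove that the intervals "estimate $\pm\,c$ worst-case standard errors" cover all linear combinations of the parameters simultaneously with probability at least $(2\Phi(c)-1)^k$. For every $p\ge k$, some estimator and correlation matrix attain this bound. If the moments come in blocks of size at most $m\le k$ with known covariances within blocks, the bound becomes $\Pr(\chi^2_m\le c^2)^{k/m}$, which is sharp when $m$ divides $k$. Both results follow from an extension of the Gaussian correlation inequality to Minkowski sums. In smooth, locally identified models they give asymptotically valid simultaneous bands and a degrees-of-freedom correction for the maximum $t$-statistic test of overidentifying restrictions. I also find the smallest critical value valid for all $p$ when the moments are only marginally normal.

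## 1 Introduction

A calibrated model often matches moments drawn from surveys, administrative records, time series and earlier papers. Each source supplies its own standard errors, but the covariances across sources are rarely available. Cocci and Plagborg-Møller (2025) show how to do inference on a scalar parameter using its largest feasible standard error; see also Vohra (2025). Cha, Sasaki and Tan (2026) derive the smallest feasible standard error and describe how covariance information narrows the range between the two.

These bounds concern one target at a time, and the extremal correlation matrix changes with the target. An estimated model, however, is used to produce a table of parameters, impulse responses and counterfactuals, some chosen after the estimates are seen. This paper asks how many worst-case standard errors are needed for all such statements to hold together.

Two answers follow from classical results. With $k$ parameters, one can use the critical value of Scheffé (1953), which grows like $\sqrt k$. With $p$ moments, one can cover every moment by the inequality of Šidák (1967) and Khatri (1967), at a critical value that grows like $\sqrt{2\log p}$. The first ignores that the standard errors are already conservative. The second ignores that only $k$ combinations of the moments matter.

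I show that, for jointly normal moments with known variances, Šidák's critical value for $k$ tests suffices, however large $p$ is. No smaller value works for all estimators. A researcher who makes Šidák's adjustment for the $k$ rows of a parameter table has therefore already paid for every linear combination of those parameters.

There are three further results. First, when each source supplies up to $m\le k$ moments together with their covariance matrix, the critical value for $k/m$ independent $\chi^2_m$ tests suffices. It is sharp when $m$ divides $k$. Second, in a correctly specified regular model, the minimized maximum absolute $t$-statistic can be referred to the maximum of $p-k$ independent absolute normals, whatever the correlations. Third, for scalar moments that are normal only one at a time, I find the smallest critical value that is valid for all $p$.

The closest econometric work is the joint test of Cocci and Plagborg-Møller (2025). It uses a quadratic form and a tail bound of Székely and Bakirov (2003), and Section 3 compares it with the present approach.

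Mathematically, the main theorem bounds the Gaussian measure of a Minkowski sum. Ball (1991) and Barthe (1998) give related bounds for volume. The order $\sqrt{\log k}$ can be anticipated from the theory of subspaces of $L_1$ (Lewis, 1978; Talagrand, 1990), and I use a block version of Lewis's normalization.

I also use the rotation method for Gaussian extremal problems (Lieb, 1990; Geng and Nair, 2014), as developed for log-concave functions by Nakamura and Tsuji (2024, 2025). Milman (2025) uses that method to reprove Royen's (2014) Gaussian correlation inequality. Milman, Nakamura and Tsuji (2025) extend it to a Gaussian forward–reverse Brascamp–Lieb inequality, which Ammari (2026) applies to Gaussian Brunn–Minkowski inequalities. These results reduce inequalities with scalar exponents to the case of Gaussian functions. The new ingredients here are a determinant inequality that settles the Gaussian case for every covariance matrix, and a reduction that permits matrix weights. Matrix weights are what produce the exponent $k/m$.

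Section 2 sets up the problem. Section 3 treats known variances, and Section 4 known covariance blocks. Section 5 gives feasible procedures, Section 6 reports critical values, and Section 7 discusses scope. The appendix contains the proofs.

## 2 The Framework

Let $\hat\mu=(\hat\mu_1',\dots,\hat\mu_B')'$ estimate $\mu\in\mathbb R^p$, where $\hat\mu_b\in\mathbb R^{p_b}$ comes from source $b$. An estimator of $\theta\in\mathbb R^k$ typically satisfies
$$
\sqrt n(\hat\theta-\theta)=L\sqrt n(\hat\mu-\mu)+o_p(1),\qquad \sqrt n(\hat\mu-\mu)\overset d\to X\sim N(0,\Sigma), \tag{1}
$$
where the $k\times p$ matrix $L=[L_1,\dots,L_B]$ has rank $k$. The diagonal blocks $\Sigma_{bb}\succ0$ are known or estimable. The other entries are unknown, and $\Sigma$ may be singular. Let $\mathcal S$ be the set of positive semidefinite matrices with the given diagonal blocks.

The target $\lambda'\theta$ has loading vector $\ell=L'\lambda$. Its worst-case asymptotic standard deviation is
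$$
\overline\sigma(\ell)=\max_{\Sigma\in\mathcal S}(\ell'\Sigma\ell)^{1/2}=\sum_{b=1}^B(\ell_b'\Sigma_{bb}\ell_b)^{1/2}.
$$
In the *diagonal-only case*, every $p_b$ equals one and $\Sigma_{jj}=s_j^2$. Then $\overline\sigma(\ell)=\sum_j|\ell_j|s_j$, the bound of Cocci and Plagborg-Møller (2025).

In the limit, the intervals $\lambda'\hat\theta\pm c\,\overline\sigma(L'\lambda)/\sqrt n$ cover for all $\lambda$ exactly when $T_L\le c$, where
$$
T_L=\sup_{\lambda\ne0}\frac{|\lambda'LX|}{\overline\sigma(L'\lambda)}.
$$
Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The map $\lambda\mapsto\overline\sigma(L'\lambda)$ is the support function of the compact convex set
$$
\mathcal Z=\Big\{\sum_bL_b\Sigma_{bb}^{1/2}x_b:\ |x_b|\le1\text{ for all }b\Big\}.
$$
Hence
$$
\{T_L\le c\}=\{LX\in c\mathcal Z\}. \tag{2}
$$

**Example 1.** Let $\mu=h(\theta)$, with Jacobian $G$. The minimum distance estimator with weighting matrix $W$ has $L=(G'WG)^{-1}G'W$. In the diagonal-only case $\mathcal Z$ is a polytope. It has $\binom p{k-1}$ pairs of facets when the columns of $L$ are in general position. With $k=7$ and $p=23$, the event (2) then consists of 100,947 two-sided constraints, none of them redundant. ▲

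**Example 2.** Let there be $p$ estimates with unit variances, and let the targets be all contrasts among them. Then $k=p-1$ and $T_L=\frac12(\max_jX_j-\min_jX_j)$. ▲

## 3 An Explicit Sharp Bound

Let $\Phi$ and $\phi$ denote the standard normal distribution function and density.

**Theorem 3.1.** *In the diagonal-only case, let $X\sim N(0,\Sigma)$. For every $k\times p$ matrix $L$ of rank $k$, every $\Sigma\in\mathcal S$ and every $c>0$,*
$$
\Pr(T_L\le c)\ \ge\ (2\Phi(c)-1)^k .
$$
*For every $p\ge k$ and all positive $s_1,\dots,s_p$, there are $L$ and $\Sigma\in\mathcal S$ for which equality holds at every $c$.*

Appendix A.2 gives the proof.

In other words, $T_L$ is stochastically no larger than the maximum of $k$ independent absolute standard normals. The case $k=1$ is the validity of the scalar worst-case interval, and the case $k=p$ is Šidák's inequality. For $1<k<p$, the bound strictly exceeds both classical bounds, $(2\Phi(c)-1)^p$ and $\Pr(\chi_k^2\le c^2)$.

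Perfect correlation is least favorable for a single target, but not for joint coverage. If $\Sigma$ has rank one, then $T_L$ is at most one absolute normal. Equality in Theorem 3.1 arises when the moments form $k$ groups, one for each parameter, with perfect alignment inside groups and independence across them.

The joint test of Cocci and Plagborg-Møller (2025) compares a quadratic form $y'Sy$ with its worst-case mean times $z^2$, where $z=\Phi^{-1}(1-\alpha/2)$. Suppose that $p=k$ and that the coordinates are the standardized moments. The worst-case mean is at least $\operatorname{tr}S$. Along the axis with the smallest $S_{jj}$, the acceptance ellipsoid therefore extends at least $z\sqrt k$ worst-case standard errors, for every choice of $S$. Theorem 3.1 gives a multiplier of order $\sqrt{\log k}$ in every direction and for every $L$. For particular $L$ the ellipsoid may still be the smaller region.

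## 4 Covariance Information within Sources

### 4.1 The coverage bound

Knowing the covariance matrix of each source lowers the worst-case standard errors. They are then less conservative, and the critical value may need to rise. Write $F_m(c)=\Pr(\chi^2_m\le c^2)$.

**Theorem 4.1.** *Let $X\sim N(0,\Sigma)$, and let $1\le m\le k$ be an integer.*

*(i) If the $k\times p$ matrix $L$ has rank $k$ and $\operatorname{rank}L_b\le m$ for all $b$, then for every $\Sigma\in\mathcal S$ and $c>0$,*
$$
\Pr(T_L\le c)\ \ge\ F_m(c)^{k/m}.
$$

*(ii) If $m$ divides $k$ and there are $B\ge k/m$ sources, each of size $m$, then there are $L$ and $\Sigma\in\mathcal S$ for which equality holds at every $c$.*

Appendix A.2 gives the proof.

For $\alpha\in(0,1)$, define the critical value $c_{k,m}$ by
$$
F_m(c_{k,m})=(1-\alpha)^{m/k}.
$$
It runs from Šidák's value at $m=1$ to Scheffé's at $m=k$. It does not depend on the number of sources.

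### 4.2 A correlation inequality for Minkowski sums

Theorem 4.1 rests on the following inequality, which shares the $k$ dimensions of the parameter among the sources.

**Theorem 4.2.** *Let $A=[A_1,\dots,A_B]$ have rank $k$, where $A_b$ is $k\times m_b$ with rank $m_b\ge1$. There are symmetric $m_b\times m_b$ matrices $H_b$, depending only on $A$, with*
$$
0\prec H_b\preceq I,\qquad\sum_b\operatorname{tr}H_b=k,
$$
*for which the following holds. Let $\xi_1,\dots,\xi_B$ be jointly normal with $\xi_b\sim N(0,I_{m_b})$. Let $K_b\subset\mathbb R^{m_b}$ be nonempty, compact, convex and symmetric about the origin. Then*
$$
\Pr\Big(\sum_bA_b\xi_b\in\sum_bA_bK_b\Big)\ \ge\ \prod_b\Pr(\xi_b\in K_b)^{\tau_b}, \tag{3}
$$
*where $\tau_b=\operatorname{tr}(H_b)/m_b$ if $K_b$ is a Euclidean ball, and $\tau_b=\|H_b\|$ otherwise.*

Appendix A.1 gives the proof.

When $A$ is the identity matrix, every $\tau_b$ equals one and (3) is the Gaussian correlation inequality. For general $A$, that inequality implies (3) with all exponents equal to one. The exponents in Theorem 4.2 are each at most one, and their sum is at most $k$ for any $B$.

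## 5 Feasible Inference

The results in this section are asymptotic, with $p$, $k$ and $\Sigma$ fixed, except for parts (i) and (ii) of Theorem 5.1.

**Assumption 1.** $\sqrt n(\hat\mu-\mu)\overset d\to N(0,\Sigma)$, and $\hat\Sigma_{bb}\overset p\to\Sigma_{bb}\succ0$ for all $b$.

### 5.1 Simultaneous intervals

**Assumption 2.** (i) The expansion in (1) holds with $\operatorname{rank}L=k$, and $\hat L\overset p\to L$. (ii) $\mathcal F$ is a family of real functions that are differentiable on a common neighborhood of $\theta$. Their gradients are equicontinuous at $\theta$, and $\inf_{\varphi\in\mathcal F}|\nabla\varphi(\theta)|>0$.

The estimated worst-case standard error of $\varphi(\hat\theta)$ is
$$
\widehat{\mathrm{SE}}(\varphi)=n^{-1/2}\sum_b\big|\hat\Sigma_{bb}^{1/2}\hat L_b'\nabla\varphi(\hat\theta)\big|.
$$

**Proposition 5.1.** *Under Assumptions 1 and 2, with $m=\min\{k,\max_bp_b\}$,*
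$$
\liminf_{n\to\infty}\Pr\Big(|\varphi(\hat\theta)-\varphi(\theta)|\le c_{k,m}\widehat{\mathrm{SE}}(\varphi)\ \text{ for all }\varphi\in\mathcal F\Big)\ge1-\alpha .
$$
*Inner probability is used if the event is not measurable.*

Appendix A.3 gives the proof. The family $\mathcal F$ may be infinite, and the reported targets may be chosen from it after seeing the data.

### 5.2 Overidentifying restrictions

To test $\mu=h(\theta)$, fit the model so as to minimize the largest standardized discrepancy:
$$
J_n=\inf_{\vartheta\in\Theta}\ \max_b\ \sqrt n\,\big|\hat\Sigma_{bb}^{-1/2}(\hat\mu_b-h_b(\vartheta))\big|.
$$

**Proposition 5.2.** *Let Assumption 1 hold. Suppose that $\mu=h(\theta)$ for an interior point $\theta$ of $\Theta\subset\mathbb R^k$, and that $h$ is differentiable at $\theta$ with a Jacobian of rank $k<p$. Put $q=p-k$ and $m=\min\{q,\max_bp_b\}$. Then*
$$
\limsup_{n\to\infty}\Pr(J_n>c_{q,m})\le\alpha .
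$$

Appendix A.4 gives the proof. In the diagonal-only case, $1-(2\Phi(J_n)-1)^{p-k}$ is thus an asymptotically valid $p$-value. Each fitted parameter removes one degree of freedom, as in the usual overidentification test, although no correlation is estimated.

### 5.3 Dropping joint normality

Moments from separate sources can be normal individually without being normal jointly. For this situation, define
$$
z_k=\Phi^{-1}\Big(1-\frac{\alpha}{2k}\Big),\qquad c_k^\dagger=\frac{2k\,\phi(z_k)}{\alpha}.
$$
Thus $c_k^\dagger$ is the mean of $|Z|$ given $|Z|>z_k$, for $Z\sim N(0,1)$.

**Theorem 5.1.** *Consider the diagonal-only case.*

*(i) If $X_j\sim N(0,s_j^2)$ for each $j$, with an arbitrary joint distribution, then $\Pr(T_L\ge c_k^\dagger)\le\alpha$ for every $k\times p$ matrix $L$ of rank $k$.*

*(ii) For every $c<c^\dagger_k$, there are $p$, $L$ and such an $X$ with $\Pr(T_L>c)>\alpha$.*

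*(iii) Propositions 5.1 and 5.2 hold with critical values $c_k^\dagger$ and $c_q^\dagger$ if the convergence in distribution in Assumption 1 holds only coordinate by coordinate.*

Appendix A.5 gives the proof. For $k=1$, this is the familiar bound on a worst-case quantile by expected shortfall (Meilijson and Nádas, 1979; Puccetti and Rüschendorf, 2014).

## 6 Numerical Illustration

**Table 1.** Critical values for 95% simultaneous coverage.

| $k$ | 1 | 2 | 3 | 7 | 20 |
|---|---|---|---|---|---|
| Diagonal only, $c_{k,1}$ | 1.96 | 2.24 | 2.39 | 2.68 | 3.02 |
| Blocks of size two, $c_{k,2}$ | – | 2.45 | 2.60 | 2.91 | 3.25 |
| Scheffé, $c_{k,k}$ | 1.96 | 2.45 | 2.80 | 3.75 | 5.60 |
| Diagonal only, marginal normality, $c_k^\dagger$ | 2.34 | 2.59 | 2.73 | 3.00 | 3.30 |

The heterogeneous-agent New Keynesian model in Cha, Sasaki and Tan (2026) has $k=7$ and $p=23$. Scheffé's method gives a multiplier of 3.75, and Šidák's inequality applied to the moments gives 3.06. Theorem 3.1 gives 2.68.

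Their Table 2 reports 0.702 for the first autoregressive coefficient of the monetary shock, with a worst-case standard error of 0.110. The resulting interval is $0.702\pm0.295$. Under Assumptions 1 and 2, it holds jointly with the corresponding intervals for the other six parameters, for all their linear combinations, and for any impulse responses or counterfactuals in $\mathcal F$. Giving up joint normality raises the multiplier to 3.00, which is still below both classical values.

## 7 Summary and Discussion

With jointly normal moments and known variances, simultaneous inference on all linear functions of $k$ parameters requires no larger a multiplier than $k$ independent tests. Known covariance blocks change the multiplier only through their size. The same bounds calibrate a specification test.

The results have three limits. First, sharpness is over all loading matrices $L$, so a particular $L$ may admit a smaller critical value. I do not claim sharpness when $m$ does not divide $k$. Second, all targets must be computed from one estimator $\hat\theta$. If the moment weights are chosen separately for each target, $k$ must be replaced by the dimension of the span of the resulting loading vectors. Third, the theorems use the worst-case standard error based on disjoint blocks. They do not cover the smaller standard errors that sign restrictions or other patterns of known correlations can deliver.

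# Appendix

## A Proofs

### A.1 Proof of Theorem 4.2

Lemma A.1 constructs the weights $H_b$. Lemma A.2 is the determinant inequality. Lemma A.3 converts it into an entropy bound for Gaussian distributions, and Lemma A.4 extends that bound to non-Gaussian ones. Throughout, $d=\sum_bm_b$.

#### The weights

The event in (3) is unchanged when $A$ is multiplied on the left by an invertible matrix.

**Lemma A.1.** *After such a multiplication, the matrices $H_b=(A_b'A_b)^{1/2}$, $U_b=A_bH_b^{-1/2}$ and $U=[U_1,\dots,U_B]$ satisfy*
$$
UU'=I_k,\qquad U_b'U_b=H_b. \tag{4}
$$

*Proof.* On positive definite $k\times k$ matrices, consider
$$
f(P)=\sum_b\operatorname{tr}\big[(A_b'PA_b)^{1/2}\big]-\tfrac12\log\det P .
$$
This function is smooth because each $A_b$ has full column rank. The sum is at least $(\operatorname{tr}PAA')^{1/2}$. Since $AA'\succ0$, there is $a>0$ with
$$
f(P)\ge\sum_i\big(a\sqrt{\pi_i}-\tfrac12\log\pi_i\big),
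$$
where the $\pi_i$ are the eigenvalues of $P$. So $f$ has compact sublevel sets and attains its minimum. The first-order condition is
$$
\sum_bA_b(A_b'PA_b)^{-1/2}A_b'=P^{-1}.
$$
Replacing $A$ by $P^{1/2}A$ gives $UU'=I_k$. The second identity follows from the definitions. ∎

Assume (4) from now on, and put $H=\operatorname{diag}(H_1,\dots,H_B)$, so that $A=UH^{1/2}$. The $H_b$ are the diagonal blocks of the rank-$k$ orthogonal projection $U'U$. Hence $0\prec H_b\preceq I$ and $\sum_b\operatorname{tr}H_b=k$.

Let $R$ be the covariance matrix of $\xi=(\xi_1',\dots,\xi_B')'$, so that $R_{bb}=I$. Put $V=ARA'$.

#### The determinant inequality

**Lemma A.2.** *Let $\Xi=\operatorname{diag}(\Xi_1,\dots,\Xi_B)\succ0$ have the same block sizes as $H$, and let $M=U\Xi U'$. Then*
$$
\log\det(M+V)-\log\det M\le\operatorname{tr}\big[H\log(I+\Xi^{-1})\big].
$$

*Proof.* Choose an orthonormal eigenbasis $e_1,\dots,e_d$ of $\Xi$ with each vector supported in one block. Let $t_j>0$ be the eigenvalues. Define
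$$
v_j=Ue_j,\qquad r_j=1+t_j,\qquad u_j=\frac{t_j}{r_j},\qquad Q=\Big(\sum_jr_jv_jv_j'\Big)^{-1},
$$
$$
\eta_j=|v_j|^2,\qquad g_j=r_jv_j'Qv_j .
$$
Then $\sum_jv_jv_j'=I_k$ and $\sum_j\eta_j=\sum_jg_j=k$.

The matrix $S=H^{1/2}RH^{1/2}$ satisfies $V=USU'$. The matrices $S$, $H$ and $U'U$ have the same diagonal blocks, so $e_j'Se_j=e_j'He_j=\eta_j$. In particular, the right side of the lemma equals $-\sum_j\eta_j\log u_j$.

*Step 1.* The matrix $(I+\Xi)^{1/2}U'QU(I+\Xi)^{1/2}$ is an orthogonal projection. Hence $U'QU\preceq(I+\Xi)^{-1}$, and
$$
\operatorname{tr}QV=\operatorname{tr}(U'QUS)\le\sum_j\frac{\eta_j}{r_j}=k-\sum_j\eta_ju_j .
$$
Also $\operatorname{tr}QM=\sum_jg_ju_j$. Applying $\log x\le x-1$ to the eigenvalues of $Q(M+V)$, which are positive, gives
$$
\log\det\big(Q(M+V)\big)\le\sum_j(g_j-\eta_j)u_j. \tag{5}
$$

*Step 2.* The vectors $w_j=\sqrt{r_j}\,Q^{1/2}v_j$ satisfy $\sum_jw_jw_j'=I_k$ and $|w_j|^2=g_j$. Let $o_1,\dots,o_k$ be an orthonormal eigenbasis of $Q^{1/2}MQ^{1/2}=\sum_ju_jw_jw_j'$. Since $\sum_j(o_i'w_j)^2=1$ for each $i$, concavity of the logarithm gives
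$$
\log\det(QM)=\sum_i\log\sum_ju_j(o_i'w_j)^2\ge\sum_jg_j\log u_j. \tag{6}
$$
Subtracting (6) from (5),
$$
\log\det(M+V)-\log\det M\le-\sum_j\eta_j\log u_j-\sum_j(g_j-\eta_j)f(r_j), \tag{7}
$$
where $f(r)=\log(1-1/r)-(1-1/r)$. This function is increasing on $(1,\infty)$.

*Step 3.* It remains to show that the last sum in (7) is nonnegative. For positive semidefinite $P_1,P_2$ with invertible sum, put
$$
\rho(P_1,P_2)=\operatorname{tr}\big[P_1(P_1+P_2)^{-1}\big]=k-\operatorname{tr}\big[P_2(P_1+P_2)^{-1}\big].
$$
The first expression shows that $\rho$ is nonincreasing in $P_2$. The second shows that it is nondecreasing in $P_1$. For $s>0$ and $\mathcal J=\{j:r_j>s\}$, it follows that
$$
\sum_{j\in\mathcal J}g_j=\rho\Big(\sum_{\mathcal J}r_jv_jv_j',\sum_{\mathcal J^c}r_jv_jv_j'\Big)\ge\rho\Big(s\sum_{\mathcal J}v_jv_j',\ s\sum_{\mathcal J^c}v_jv_j'\Big)=\sum_{j\in\mathcal J}\eta_j .
$$
Because $\sum_j(g_j-\eta_j)=0$,
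$$
\sum_j(g_j-\eta_j)f(r_j)=\int_{\min_jr_j}^{\infty}f'(s)\sum_{j:\,r_j>s}(g_j-\eta_j)\,ds\ge0. \qquad∎
$$

#### Gaussian couplings

Assume $V\succ0$ until the last paragraph of this subsection. Let $\gamma_V=N(0,V)$. For $\Psi:\mathbb R^k\to[0,\infty)$ and a matrix $C\succ0$, define
$$
\mathcal E(\Psi)=-\log\int e^{-\Psi}d\gamma_V,\qquad\Delta(C)=\tfrac12(C-I-\log C)\succeq0 .
$$

**Lemma A.3.** *For any $m_b\times m_b$ matrices $C_b\succ0$, there is a Gaussian vector $\zeta$ with blocks $\zeta_b\sim N(0,C_b)$ such that every convex $\Psi\ge0$ satisfies*
$$
\mathcal E(\Psi)\le E\Psi(A\zeta)+\sum_b\operatorname{tr}[H_b\Delta(C_b)].
$$

*Proof.* Put $C=\operatorname{diag}(C_1,\dots,C_B)$. For $\Omega\succeq0$, let
$$
\kappa(\Omega)=\operatorname{tr}(V^{-1}A\Omega A')-k-\log\det(V^{-1}A\Omega A'),
$$
with $\kappa=+\infty$ when $A\Omega A'$ is singular. This is twice the Kullback–Leibler divergence of $N(0,A\Omega A')$ from $\gamma_V$. It is convex and lower semicontinuous, so it has a minimizer $\Omega^*$ on the compact set $\{\Omega\succeq0:\Omega_{bb}\preceq C_b\text{ for all }b\}$.

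The point $C/2$ is strictly feasible, so strong duality holds (Boyd and Vandenberghe, 2004, Section 5.9):
$$
\kappa(\Omega^*)=\sup_\beta\inf_{\Omega\succeq0}\big\{\kappa(\Omega)+\operatorname{tr}[\beta(\Omega-C)]\big\}.
$$
Here $\beta$ ranges over block-diagonal positive semidefinite matrices. Adding $\epsilon I$ to $\beta$ lowers the infimum by at most $\epsilon\operatorname{tr}C$, so it suffices to consider $\beta\succ0$.

For such $\beta$, set
$$
M=A\beta^{-1}A',\qquad W=(V^{-1}+M^{-1})^{-1},\qquad\Omega=\beta^{-1}A'M^{-1}WM^{-1}A\beta^{-1}.
$$
Then $A\Omega A'=W$ and $\operatorname{tr}\beta\Omega=\operatorname{tr}M^{-1}W$. The infimum is therefore at most $\log\det(I+VM^{-1})-\operatorname{tr}\beta C$. By Lemma A.2 with $\Xi=H^{1/2}\beta^{-1}H^{1/2}$, this is at most
$$
\operatorname{tr}[H\log\Gamma]-\operatorname{tr}\beta C,\qquad\text{where }\Gamma=H^{-1/2}(H+\beta)H^{-1/2}. \tag{8}
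$$

The next step is a known comparison between matrix relative entropies (see Hiai and Petz, 1991), proved here directly. Take spectral decompositions $\Gamma=\sum_ia_io_io_i'$ and $C=\sum_j\tilde a_j\tilde o_j\tilde o_j'$. Put $\pi_{ij}=(o_i'H^{1/2}\tilde o_j)^2$. Then
$$
\operatorname{tr}[H\log\Gamma]+\operatorname{tr}[H\log C]=\sum_{i,j}\pi_{ij}\log(a_i\tilde a_j)\le\sum_{i,j}\pi_{ij}(a_i\tilde a_j-1)=\operatorname{tr}[(H+\beta)C]-\operatorname{tr}H .
$$
So (8) is at most $2\operatorname{tr}[H\Delta(C)]$ for every $\beta\succ0$. Hence $\kappa(\Omega^*)\le2\sum_b\operatorname{tr}[H_b\Delta(C_b)]$.

Let $\zeta=\zeta^*+\tilde\zeta$, where $\zeta^*\sim N(0,\Omega^*)$ and $\tilde\zeta\sim N(0,\operatorname{diag}(C_b-\Omega^*_{bb}))$ are independent. Change measure from $\gamma_V$ to the law of $A\zeta^*$ and apply Jensen's inequality. This gives
$$
\mathcal E(\Psi)\le E\Psi(A\zeta^*)+\tfrac12\kappa(\Omega^*).
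$$
Finally, $E\Psi(A\zeta^*)\le E\Psi(A\zeta)$ by convexity. ∎

#### From Gaussian to non-Gaussian distributions

Write $\gamma$ for the standard Gaussian measure in any dimension. For a function $f$, put
$$
f_x(y)=f\Big(\frac{x+y}{\sqrt2}\Big)+f\Big(\frac{x-y}{\sqrt2}\Big).
$$
This expression is always even in $y$. It is even in $x$ if $f$ is even, and jointly convex if $f$ is convex.

*The distributions.* Let $\mathcal M_m$ consist of the probability measures $\nu\propto e^{-w}\gamma$ on $\mathbb R^m$ with $w:\mathbb R^m\to[0,\infty)$ even and convex. Give it the topology of locally uniform convergence of $w-w(0)$. Each $\nu\in\mathcal M_m$ has mean zero, a covariance matrix $C_\nu\succ0$, and finite divergence $\mathrm{KL}(\nu)$ from $\gamma$.

The function $w$ is nondecreasing along rays from the origin. Conditionally on the direction, the radius is therefore stochastically smaller under $\nu$ than under $\gamma$. Thus
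$$
\int|y|^2d\nu\le m,\qquad\int|y|^4d\nu\le m(m+2). \tag{9}
$$

Let $Y$ and $\tilde Y$ be independent with law $\nu$. Let $\nu^+$ be the law of $(Y+\tilde Y)/\sqrt2$. Let $\nu^x$ be the conditional law of $(Y-\tilde Y)/\sqrt2$ given $(Y+\tilde Y)/\sqrt2=x$. Explicitly,
$$
\nu^x\propto e^{-w_x}\gamma,\qquad\nu^+\propto e^{-w^+}\gamma,\qquad w^+(x)=-\log\int e^{-w_x}d\gamma .
$$
Marginals of log-concave functions are log-concave (Prékopa, 1973), so $w^+$ is convex. Hence $\nu^+$ and $\nu^x$ belong to $\mathcal M_m$.

The maps $\nu\mapsto C_\nu$, $\nu\mapsto\nu^+$ and $(\nu,x)\mapsto\nu^x$ are continuous. This follows from dominated convergence and the fact that pointwise convergence of finite convex functions is locally uniform. The chain rule for divergence gives
$$
2\,\mathrm{KL}(\nu)=\mathrm{KL}(\nu^+)+\int\mathrm{KL}(\nu^x)\,d\nu^+(x). \tag{10}
$$

*The test functions.* Fix $\Lambda>0$. Let $\mathcal C_\Lambda$ consist of the even convex functions $\Psi:\mathbb R^k\to[0,\infty)$ for which $\Lambda|y|^2/2-\Psi(y)$ is also convex. Such a function has a $\Lambda$-Lipschitz gradient that vanishes at zero. Hence
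$$
|\Psi(y)-\Psi(\tilde y)|\le\Lambda(|y|+|\tilde y|)\,|y-\tilde y|. \tag{11}
$$

If $\Psi\in\mathcal C_\Lambda$, then $\Lambda(|x|^2+|y|^2)/2-\Psi_x(y)$ is jointly convex, so $\Psi_x\in\mathcal C_\Lambda$. The function $\Psi^+(x)=\mathcal E(\Psi_x)$ also belongs to $\mathcal C_\Lambda$. It is nonnegative and even, and it is convex by Prékopa's theorem. Moreover,
$$
\tfrac\Lambda2|x|^2-\Psi^+(x)=\log\int\exp\big(\tfrac\Lambda2|x|^2-\Psi_x(y)\big)\,d\gamma_V(y)
$$
is convex by Hölder's inequality. The map $(x,y)\mapsto(x+y,x-y)/\sqrt2$ preserves $\gamma_V\otimes\gamma_V$, so
$$
\mathcal E(\Psi^+)=2\,\mathcal E(\Psi). \tag{12}
$$

*Entropy matrices.* An *entropy matrix* $D$ assigns to each $\nu\in\mathcal M_m$, for each $m$, a positive semidefinite $m\times m$ matrix $D(\nu)$. It must be Borel in $\nu$ and satisfy
$$
\operatorname{tr}D(\nu)\le\mathrm{KL}(\nu),\qquad D(O\nu)=OD(\nu)O'\ \text{ for all orthogonal }O. \tag{13}
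$$
Here $O\nu$ is the image of $\nu$ under $O$. One example is $D_0(\nu)=\Delta(C_\nu)$. Its trace is the divergence of $N(0,C_\nu)$ from $\gamma$, and this is at most $\mathrm{KL}(\nu)$ because the Gaussian maximizes entropy at a given covariance.

Let $e$ be a nonnegative function of $\boldsymbol\nu=(\nu_1,\dots,\nu_B)\in\prod_b\mathcal M_{m_b}$. Call the pair $(D,e)$ *valid* if
$$
\mathcal E(\Psi)\le\sum_b\Big\{\int\psi_b\,d\nu_b+\operatorname{tr}[H_bD(\nu_b)]\Big\}+e(\boldsymbol\nu) \tag{14}
$$
holds for all $\boldsymbol\nu$, all $\Psi\in\mathcal C_\Lambda$, and all Borel $\psi_b:\mathbb R^{m_b}\to[0,\infty]$ such that
$$
\Psi(Ax)\le\sum_b\psi_b(x_b)\quad\text{for all }x\in\mathbb R^d. \tag{15}
$$

**Lemma A.4.** *For every constant $\delta>0$, there is an entropy matrix $D$ such that $(D,\delta)$ is valid.*

*Proof. Step 1: a first valid pair.* Let $\mathsf W_2$ denote the quadratic Wasserstein distance, and set
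$$
e_0(\boldsymbol\nu)=2\Lambda\|A\|^2\sqrt d\,\Big(\sum_b\mathsf W_2^2\big(\nu_b,N(0,C_{\nu_b})\big)\Big)^{1/2}.
$$
By (9), $e_0$ is bounded. Take $\zeta$ from Lemma A.3 with $C_b=C_{\nu_b}$. Given $\zeta$, draw each $Y_b$ from its conditional law given $\zeta_b$ under an optimal coupling of $\nu_b$ and $N(0,C_{\nu_b})$. By (9), (11), the Cauchy–Schwarz inequality and (15),
$$
E\Psi(A\zeta)\le E\Psi(AY)+e_0(\boldsymbol\nu)\le\sum_b\int\psi_b\,d\nu_b+e_0(\boldsymbol\nu).
$$
So Lemma A.3 shows that $(D_0,e_0)$ is valid.

*Step 2: a uniform central limit theorem.* Let $\nu^{(r)}$ result from applying $\nu\mapsto\nu^+$ a total of $r$ times. It is the law of the normalized sum of $2^r$ independent draws from $\nu$, and its covariance is $C_\nu$. With the operation applied to each block, I claim that
$$
\epsilon_r:=\sup_{\boldsymbol\nu}e_0(\boldsymbol\nu^{(r)})\to0 .
$$
Otherwise, for some $m$, there are $\nu_i\in\mathcal M_m$ and $r_i\to\infty$ for which $\mathsf W_2(\nu_i^{(r_i)},N(0,C_{\nu_i}))$ stays away from zero. Pass to a subsequence with $C_{\nu_i}\to C\succeq0$. By (9) and Lyapunov's central limit theorem, $\nu_i^{(r_i)}$ converges weakly to $N(0,C)$. So does $N(0,C_{\nu_i})$. In both cases second moments converge, which upgrades weak convergence to $\mathsf W_2$ convergence (Villani, 2009, Theorem 6.9). This is a contradiction.

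*Step 3: combining two valid pairs.* Suppose that $(D,e)$ and $(\tilde D,\delta)$ are valid, with $\delta$ constant. Define
$$
D^\circ(\nu)=\tfrac12D(\nu^+)+\tfrac12\int\tilde D(\nu^x)\,d\nu^+(x),\qquad e^\circ(\boldsymbol\nu)=\tfrac12e(\boldsymbol\nu^+)+\tfrac12\delta .
$$
By (10), the integral is finite and $\operatorname{tr}D^\circ(\nu)\le\mathrm{KL}(\nu)$. Fubini's theorem shows that $D^\circ$ is Borel. The identities $(O\nu)^+=O\nu^+$ and $(O\nu)^{Ox}=O\nu^x$ give the second condition in (13). So $D^\circ$ is an entropy matrix.

To see that $(D^\circ,e^\circ)$ is valid, let $\Psi$ and the $\psi_b$ satisfy (15). For each fixed $x$,
$$
\Psi_{Ax}(Ay)\le\sum_b(\psi_b)_{x_b}(y_b)\quad\text{for all }y .
$$
Apply the validity of $(\tilde D,\delta)$ to these functions and the measures $\nu_b^{x_b}$. The result is $\Psi^+(Ax)\le\sum_b\chi_b(x_b)$, where
$$
\chi_b(x_b)=\int(\psi_b)_{x_b}\,d\nu_b^{x_b}+\operatorname{tr}\big[H_b\tilde D(\nu_b^{x_b})\big]+\frac\delta B .
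$$
The $\chi_b$ are nonnegative and Borel. So the validity of $(D,e)$ applies to $\Psi^+$, the $\chi_b$ and the measures $\nu_b^+$. By the definitions of $\nu^+$ and $\nu^x$,
$$
\iint(\psi_b)_{x}\,d\nu_b^{x}\,d\nu_b^+(x)=2\int\psi_b\,d\nu_b .
$$
Together with (12), this gives
$$
2\,\mathcal E(\Psi)\le\sum_b\Big\{2\int\psi_b\,d\nu_b+2\operatorname{tr}[H_bD^\circ(\nu_b)]\Big\}+2e^\circ(\boldsymbol\nu),
$$
which is (14) for $(D^\circ,e^\circ)$.

*Step 4: removing the error.* Let $\delta_*$ be the infimum of the constants $\delta\ge0$ for which some pair $(\tilde D,\delta)$ is valid. It is finite by Step 1. Fix $\delta>\delta_*$ and a corresponding $\tilde D$. Starting from $(D_0,e_0)$, apply Step 3 a total of $r$ times, always with $(\tilde D,\delta)$ as the second pair. This produces a valid pair whose error is
$$
2^{-r}e_0(\boldsymbol\nu^{(r)})+(1-2^{-r})\delta\le2^{-r}\epsilon_r+(1-2^{-r})\delta .
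$$
Hence $\delta_*\le2^{-r}\epsilon_r+(1-2^{-r})\delta$. Letting $\delta\downarrow\delta_*$ gives $\delta_*\le\epsilon_r$ for every $r$. By Step 2, $\delta_*=0$. ∎

#### Completion of the proof

Let $K=\sum_bA_bK_b$. For $t>0$, set
$$
\Psi(y)=t\operatorname{dist}(y,K)^2,\qquad\psi_b(x_b)=t\|A\|^2\operatorname{dist}(x_b,K_b)^2 .
$$
Projecting each $x_b$ onto $K_b$ shows that (15) holds. The function $\Psi$ is even and convex, and
$$
t|y|^2-\Psi(y)=t\sup_{z\in K}(2y'z-|z|^2)
$$
is convex. So $\Psi\in\mathcal C_\Lambda$ with $\Lambda=2t$.

Take $\nu_b\propto e^{-\psi_b/\tau_b}\gamma$, which belongs to $\mathcal M_{m_b}$. Every entropy matrix satisfies
$$
\operatorname{tr}[H_bD(\nu_b)]\le\tau_b\,\mathrm{KL}(\nu_b).
$$
When $\tau_b=\|H_b\|$, this follows from $D(\nu_b)\succeq0$ and (13). When $K_b$ is a ball, $\nu_b$ is invariant under all orthogonal maps. Then (13) forces $D(\nu_b)$ to be a multiple of the identity, and the inequality holds with $\tau_b=\operatorname{tr}(H_b)/m_b$.

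Direct calculation gives
$$
\int\psi_b\,d\nu_b+\tau_b\,\mathrm{KL}(\nu_b)=-\tau_b\log\int e^{-\psi_b/\tau_b}d\gamma .
$$
Substitute these two facts into (14), using Lemma A.4, and let $\delta\downarrow0$. This yields
$$
\int e^{-\Psi}d\gamma_V\ge\prod_b\Big(\int e^{-\psi_b/\tau_b}d\gamma\Big)^{\tau_b}\ge\prod_b\gamma(K_b)^{\tau_b}.
$$
As $t\to\infty$, the left side decreases to $\gamma_V(K)$ because $K$ is closed. This proves (3) when $V\succ0$.

If $V$ is singular, replace $R$ by $(1-\epsilon)R+\epsilon I$. The diagonal blocks and the weights are unchanged, and the new covariance $V_\epsilon$ is positive definite. Since $K$ is closed, the portmanteau theorem gives $\gamma_V(K)\ge\limsup_{\epsilon\downarrow0}\gamma_{V_\epsilon}(K)$. This completes the proof. ∎

### A.2 Proofs of Theorems 3.1 and 4.1

*Theorem 4.1(i).* Discard the sources with $L_b=0$, and put $m_b=\operatorname{rank}L_b$. Let the columns of $O_b$ be an orthonormal basis of the row space of $L_b\Sigma_{bb}^{1/2}$. Define
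$$
A_b=L_b\Sigma_{bb}^{1/2}O_b,\qquad\xi_b=O_b'\Sigma_{bb}^{-1/2}X_b .
$$
Then $A_b$ has full column rank, $\xi_b\sim N(0,I_{m_b})$ and $LX=\sum_bA_b\xi_b$. Also $c\mathcal Z=\sum_bA_bK_b$, where $K_b$ is the ball of radius $c$. By (2) and Theorem 4.2,
$$
\Pr(T_L\le c)\ge\prod_bF_{m_b}(c)^{\operatorname{tr}(H_b)/m_b}.
$$
Since $\sum_b\operatorname{tr}H_b=k$, it remains to show that $F_r(c)^{1/r}\ge F_m(c)^{1/m}$ for $r\le m$.

Finner's (1992) inequality states the following. If events are determined by subsets of a finite collection of independent variables, and each variable lies in exactly $r$ of the subsets, then the probability of their intersection is at most the product of their probabilities raised to the power $1/r$.

Take $m$ independent standard normals and the $m$ cyclic windows of $r$ consecutive indices. If the full vector has norm at most $c$, then so does each window. Hence $F_m(c)\le F_r(c)^{m/r}$.

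*Theorem 4.1(ii).* Split the sources into $k/m$ nonempty groups, where group $g$ has $n_g$ members. Let the $g$th block of $m$ coordinates of $LX$ be the sum of $\Sigma_{bb}^{-1/2}X_b$ over group $g$. For $b$ in group $g$, let $X_b=\Sigma_{bb}^{1/2}Z_g$, where the $Z_g$ are independent $N(0,I_m)$. Then
$$
\lambda'LX=\sum_gn_g\lambda_g'Z_g,\qquad\overline\sigma(L'\lambda)=\sum_gn_g|\lambda_g| .
$$
So $T_L=\max_g|Z_g|$, whose distribution function is $F_m^{k/m}$.

*Theorem 3.1.* This is the case $m=1$, because $F_1(c)=2\Phi(c)-1$. ∎

### A.3 Proof of Proposition 5.1

Let $\hat s(\lambda)=\sum_b|\hat\Sigma_{bb}^{1/2}\hat L_b'\lambda|$. Uniformly on the unit sphere, $\hat s(\lambda)$ converges in probability to $\overline\sigma(L'\lambda)$, which is bounded away from zero there. Hence
$$
T_n:=\sup_{\lambda\ne0}\frac{\sqrt n\,|\lambda'(\hat\theta-\theta)|}{\hat s(\lambda)}\overset d\to T_L .
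$$
By the mean value theorem and equicontinuity, uniformly over $\mathcal F$,
$$
\sqrt n\big(\varphi(\hat\theta)-\varphi(\theta)\big)=\nabla\varphi(\hat\theta)'\sqrt n(\hat\theta-\theta)+o_p(1).
$$
With probability tending to one, $\inf_{\mathcal F}\hat s(\nabla\varphi(\hat\theta))$ exceeds a positive constant. Therefore
$$
\sup_{\varphi\in\mathcal F}\frac{|\varphi(\hat\theta)-\varphi(\theta)|}{\widehat{\mathrm{SE}}(\varphi)}\le T_n+o_p(1).
$$
The bound in Theorem 4.1 is continuous in $c$, so $\Pr(T_L\ge c_{k,m})\le\alpha$. The portmanteau theorem completes the proof. ∎

### A.4 Proof of Proposition 5.2

The norm $|x|_*=\max_b|\Sigma_{bb}^{-1/2}x_b|$ is dual to $\overline\sigma$. Let $G$ be the Jacobian of $h$ at $\theta$. The duality formula for the distance to a subspace gives
$$
J(x):=\min_{t\in\mathbb R^k}|x-Gt|_*=\max\{\ell'x:\ G'\ell=0,\ \overline\sigma(\ell)\le1\}.
$$
Let the rows of the $q\times p$ matrix $\tilde L$ span $\{\ell:G'\ell=0\}$. Then $J(X)=T_{\tilde L}$. Each block of $\tilde L$ has rank at most $m$, so Theorem 4.1 gives $\Pr(J(X)\ge c_{q,m})\le\alpha$.

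Let $X_n=\sqrt n(\hat\mu-\mu)$, and let $t_n$ attain the minimum in $J(X_n)$. Since $|Gt_n|_*\le2|X_n|_*$ and $G$ has full column rank, $t_n=O_p(1)$. With probability tending to one, $\theta+t_n/\sqrt n$ lies in $\Theta$. Evaluating the objective at that point gives $J_n\le J(X_n)+o_p(1)$. Finally, $J(X_n)\overset d\to J(X)$, and the portmanteau theorem applies. ∎

### A.5 Proof of Theorem 5.1

*(i)* Discard the zero columns of $L$. Put $A_j=L_js_j$ and $\xi_j=X_j/s_j$. Multiplying $L$ on the left by an invertible matrix leaves $T_L$ unchanged. By Lemma A.1, we may therefore assume that $A_j=H_jo_j$, where
$$
|o_j|=1,\qquad\sum_jH_jo_jo_j'=I_k,\qquad\sum_jH_j=k .
$$
For a unit vector $\lambda$,
$$
\sum_j|A_j'\lambda|\ge\sum_jH_j(o_j'\lambda)^2=1 .
$$
So the weights $\pi_j=|A_j'\lambda|/\sum_i|A_i'\lambda|$ sum to one and satisfy $\pi_j\le H_j$. The ratio defining $T_L$ is at most $\sum_j\pi_j|\xi_j|$. It follows that
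$$
T_L\le z_k+\sum_jH_j(|\xi_j|-z_k)_+ .
$$
Each $(|\xi_j|-z_k)_+$ has mean $(\alpha/k)(c_k^\dagger-z_k)$. Markov's inequality gives $\Pr(T_L\ge c_k^\dagger)\le\alpha$.

*(ii)* By continuity, there is $\alpha'\in(\alpha,1)$ such that $z'=\Phi^{-1}(1-\alpha'/(2k))$ satisfies
$$
c':=E\big[\,|Z|\ \big|\ |Z|>z'\big]>c .
$$
Take disjoint events $\mathcal A_1,\dots,\mathcal A_k$, each of probability $\alpha'/k$. Form $k$ groups of $r$ moments as follows.

- On $\mathcal A_g$, the moments in group $g$ are independent draws from the law of $|Z|$ given $|Z|>z'$, multiplied by one common, independent, fair random sign.
- Off $\mathcal A_g$, they are independent draws from the law of $Z$ given $|Z|\le z'$.

Every moment is then standard normal. Let $L$ sum the moments within groups, so that $T_L$ is the largest absolute group mean. On $\mathcal A_g$, the absolute mean of group $g$ tends to $c'$ as $r\to\infty$, by the law of large numbers. Hence $\liminf_r\Pr(T_L>c)\ge\alpha'>\alpha$.

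*(iii)* Coordinatewise convergence makes $\sqrt n(\hat\mu-\mu)$ tight. Every subsequence therefore has a further subsequence that converges to some $X$ with $N(0,s_j^2)$ marginals. Along it, the arguments of Appendices A.3 and A.4 apply, with part (i) in place of Theorem 4.1. ∎
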